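# The Greedy Algorithm for the TSP and the Number of Optimal Tours

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every $n\ge5$ we construct an instance of the Symmetric TSP on $n$ vertices in which the greedy algorithm returns the unique worst tour, while a fraction $\mathrm e^{-2}+O(1/n)$ of all tours are optimal and shorter than that tour by any prescribed factor. The fraction in the construction of Gutin and Yeo (2007) is exponentially small. For $n\ge4\cdot10^6$ we prove that our number of optimal tours is exactly the largest possible, and we describe all extremal instances. The same holds for the Asymmetric TSP, with $\mathrm e^{-1}$ in place of $\mathrm e^{-2}$.

**Keywords:** Symmetric TSP, Asymmetric TSP, greedy algorithm, domination analysis

## 1 Introduction

An instance of the Symmetric Traveling Salesman Problem (STSP) assigns a real weight $w(e)$ to each edge $e$ of the complete graph on $V=\{1,\dots,n\}$. The Asymmetric problem (ATSP) uses the complete digraph instead. A *tour* is a Hamilton cycle, regarded as a set of edges, and the weight of a set of edges is the sum of their weights. Tours of minimum weight are *optimal* and tours of maximum weight are *worst*. The *greedy algorithm* builds a tour one edge at a time, always taking a lightest new edge that lies in a common tour with the edges already taken.

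Gutin, Yeo and Zverovich [8] showed that this algorithm can return the unique worst tour of an ATSP instance. The phenomenon was studied for other problems and heuristics in [6, 1, 5]. Bang-Jensen, Gutin and Yeo [1, Theorem 4.3] showed that, for even $n$, it can occur in an ATSP instance with $\Omega((n-1)!/(2^nn^{3/2}))$ optimal tours, all shorter than the greedy tour by a prescribed factor $f(n)$. Gutin and Yeo [7, Theorem 2.3] repaired the corresponding proof for STSP and obtained $\Omega((n-1)!/(2^nn^{1/2}))$ optimal tours, again for even $n$. These are the best earlier bounds that we know of. In both, the guaranteed fraction of optimal tours is exponentially small.

We determine how many optimal tours there can be when $n$ is large. Put $\theta=2$ for STSP and $\theta=1$ for ATSP, so that there are $(n-1)!/\theta$ tours. For STSP, let $h(n)$ be half the number of permutations of $1,\dots,n-1$ in which no two consecutive integers are adjacent. For ATSP, let $h(n)$ be the number of permutations of $1,\dots,n-1$ in which no $i$ is immediately followed by $i+1$. These numbers are classical (see, e.g., [9, 10]), and
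$$h(n)=\left(\mathrm e^{-\theta}+O(1/n)\right)\frac{(n-1)!}{\theta}.$$

Theorem 2.2 replaces the bounds of [1, 7] by $h(n)$, for all $n\ge5$ of either parity. For STSP the gain over [7] is a factor of order $2^nn^{1/2}$. So the greedy tour may be the unique worst one even though a random tour is optimal with probability about $0.135$ (about $0.368$ for ATSP). Theorem 2.4 shows that, for $n\ge4\cdot10^6$, an instance with a unique worst tour never has more than $h(n)$ optimal tours, whatever the greedy algorithm does on it. It also gives the cases of equality. We do not determine the maximum for smaller $n$. Theorem 2.5 gives the asymptotic answer when more tours are allowed to be as bad as the greedy tour.

As in [8, 7], our weights increase along the intended run of the algorithm and are then perturbed. The proof in [7] makes many alternating tours equally heavy by charging the weights of edges to half of the vertices; we charge them to all vertices. Most of the work lies in the upper bound, which rests on Theorem 2.3: if a fraction at least $20n^{-1/3}$ of the tours are optimal, then subtracting suitable vertex weights makes all edge weights nonnegative and the optimum zero. For large $n$ this extends the theorem of Berenguer [2] (see also [4]) that all tours have equal weight only if $w(i,j)=p_i+q_j$ for some numbers $p_i,q_j$.

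All numbered statements below apply to both STSP and ATSP, and for ATSP edges and paths are directed. Weight functions $w$ and $a$ are *equivalent* if there are reals $p_i,q_j$ such that $w(i,j)=a(i,j)+p_i+q_j$ for all $i\ne j$; for STSP we require $p=q$. In this case $w(T)-a(T)$ is the same for all tours $T$, so $w$ and $a$ rank the tours identically. A tour *avoids* a set $F$ if it contains no edge of $F$. A *skeleton* is a set of $n-2$ edges that lies in exactly one tour.

The only outside result we use is the following theorem of Ghouila-Houri [3]: a digraph on $k\ge2$ vertices, without loops or parallel arcs, has a Hamilton cycle if all its in-degrees and out-degrees are at least $k/2$.

## 2 Results

The first lemma is standard counting. We prove it because we need an explicit error term.

**Lemma 2.1** *Let $n\ge5$ and let $F$ consist of $m$ edges of a tour, where $1\le m\le n-1$.*

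*(a) If the edges of $F$ form $c$ maximal paths, then exactly $\theta^{c-1}(n-m-1)!$ tours contain $F$. In particular, the skeletons of STSP are the paths with $n-2$ edges, and those of ATSP are the sets of $n-2$ edges of a tour.*

*(b) The fraction of tours avoiding $F$ differs from $\exp(-\theta m/(n-1))$ by less than $90/(n-1)$.*

*(c) Every skeleton is avoided by exactly $h(n)$ tours, and $h(n)>0$.*

**Proof:** (a) Counting isolated vertices as paths, $F$ divides $V$ into $n-m$ paths, which have $(n-m-1)!$ cyclic orders. For STSP we also choose a direction for each of the $c$ nontrivial paths, and then every tour is obtained twice.

(b) Let $\lambda=\theta m/(n-1)\le2$. Let $S_k$ be the sum, over all $k$-subsets of $F$, of the fraction of tours containing the subset. By inclusion and exclusion, the required fraction is $\sum_{k\ge0}(-1)^kS_k$, where $S_0=1$.

Let $k\ge1$. By (a), each $k$-subset contributes at most $\theta^k/((n-1)\cdots(n-k))$, with equality if it is a matching. There are $\binom mk$ such subsets. If $m\ge2k$, at least $\binom{m-k+1}{k}\ge(m-2k)^k/k!$ of them are matchings, since $F$ lies in a path. Hence
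$$\frac1{k!}\max\left\{0,\lambda-\frac{4k}{n-1}\right\}^k\le S_k\le\frac{\lambda^k}{k!}.$$
As $x^k-y^k\le k2^{k-1}(x-y)$ for $0\le y\le x\le2$, we obtain
$$\Big|\sum_{k\ge0}(-1)^kS_k-\mathrm e^{-\lambda}\Big|\le\frac2{n-1}\sum_{k\ge1}\frac{k^22^k}{k!}=\frac{12\,\mathrm e^2}{n-1}<\frac{90}{n-1}.$$

(c) For ATSP, (a) shows that $S_k$ depends only on $n$, $m$ and $k$. So for both problems it suffices to consider the path $1,2,\dots,n-1$. Deleting the vertex $n$ is a bijection from the tours to the Hamilton paths on $\{1,\dots,n-1\}$, and this gives the count $h(n)$. Listing the even numbers in increasing order, followed by the odd numbers in increasing order, shows that $h(n)>0$. □

**Theorem 2.2** *For every $n\ge5$ and every real $f\ge1$ there is an instance on $n$ vertices, with positive integer weights, such that*

*(i) the greedy algorithm meets no ties and returns the unique worst tour $T'$;*

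*(ii) exactly $h(n)$ tours are optimal;*

*(iii) a fraction at least $1-\theta/(n-1)$ of the tours, including all optimal tours, have weight at most $w(T')/f$.*

**Proof:** For STSP, let $b(i,j)=2i+2j$ and
$$e_1=\{1,2\},\qquad e_k=\{k-1,k+1\}\quad(2\le k\le n-1),\qquad e_n=\{n-1,n\}.$$
For ATSP, let $b(i,j)=2i+2(j-1)$ for $j\ge2$, let $b(i,1)=2i+2n$, and put
$$e_k=(k,k+1)\quad(1\le k\le n-1),\qquad e_n=(n,1).$$
In both cases $T'=\{e_1,\dots,e_n\}$ is a tour, and $b(T)=2n(n+1)$ for every tour $T$.

We include a parameter $z$ with $2\le z\le n-2$ for later use; the present theorem needs only $z=2$. The edges of $F_z=\{e_{z+1},\dots,e_n\}$ form a path. Define $w=b+a$, where
$$a(e)=\begin{cases}\lceil3n^2f\rceil&\text{if }e=e_n,\\ 1&\text{if }e\in F_z\setminus\{e_n\},\\ 0&\text{otherwise.}\end{cases}\tag{1}$$

Suppose that $k<n$ and that the algorithm has taken $e_1,\dots,e_{k-1}$. We check that every edge $e\ne e_k$ that can be added satisfies $b(e)\ge b(e_k)+2$. For STSP this is clear when $k=1$. When $k\ge2$, the edges taken form a path on $\{1,\dots,k\}$ with ends $k-1$ and $k$. So $e$ has both ends in $\{k-1,\dots,n\}$ and is neither $\{k-1,k\}$ nor $\{k-1,k+1\}$. For ATSP, $e$ has its tail in $\{k,\dots,n\}$ and its head in $\{k+1,\dots,n,1\}$. In either case $b(e)\ge4k+2=b(e_k)+2$.

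Since $a(e_k)\le1$ and $a(e)\ge0$, the only possible choice is $e_k$. At the last step only $e_n$ can be added. Thus the algorithm returns $T'$.

For every tour $T$ we have $w(T)=2n(n+1)+a(T)$. Hence the worst tours are those containing $F_z$. Some tour avoids the skeleton $F_2\supseteq F_z$, so the optimal tours are those avoiding $F_z$. For $z=2$, Lemma 2.1 now gives (i) and (ii).

Finally, a tour not containing $e_n$ has weight at most $2n(n+1)+n-3\le3n^2\le w(T')/f$. These tours form a fraction $1-\theta/(n-1)$ of all tours and include the optimal ones. □

The fraction in (iii) is best possible for positive weights when $f>n$, because every tour through a heaviest edge of $T'$ has weight at least $w(T')/n$. If (iii) is not required, we may set $a(e_n)=1$. Then (i) and (ii) hold with weights that are at most $4n+1$ and satisfy the triangle inequality.

We now turn to the upper bound.

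**Theorem 2.3** *Suppose that a fraction $\delta\ge20n^{-1/3}$ of all tours are optimal for $w$. Then $w$ is equivalent to a nonnegative weight function for which the optimal tours have weight zero.*

**Proof:** We first treat ATSP, and speak of arcs. Since $\delta\le1$, we have $n\ge\delta n\ge\delta^3n\ge8000$. Put $t=\lfloor\delta n/35\rfloor$. Then $t\ge\delta n/36$, and
$$4t^2\ge\frac{\delta^2n^2}{324}\ge\frac{24n}{\delta},\qquad 35t\le n,\qquad 33t<\delta(n-1).\tag{2}$$

**Claim A:** $w$ is equivalent to a weight function $w'$ that is nonzero on at most $4t^2$ arcs.

**Proof of Claim A:** For a sequence $s=(v_1,\dots,v_6)$ of distinct vertices, let $s^*=(v_1,v_4,v_5,v_2,v_3,v_6)$. The weight of the path $s$ minus the weight of the path $s^*$ is
$$D(s)=w(v_1,v_2)+w(v_3,v_4)+w(v_5,v_6)-w(v_1,v_4)-w(v_5,v_2)-w(v_3,v_6).$$
An optimal tour contains no path $s$ with $D(s)>0$, as $s$ could be replaced by $s^*$. Let $\gamma$ be the fraction of sequences with $D(s)>0$. The map $s\mapsto s^*$ is an involution that changes the sign of $D$, so the fraction with $D(s)\ne0$ is $2\gamma$.

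Take a uniformly random ordering of $V$, which defines a uniformly random tour. Cut its first $6r$ terms into $r=\lfloor n/6\rfloor$ blocks of six consecutive vertices. Let $X$ be the number of blocks with $D>0$ and let $\mu=\mathbb EX=r\gamma$. Then $\Pr(X>0)\le1-\delta$.

Two independent uniformly random sequences of six distinct vertices are disjoint with probability at least $1-\varepsilon$, where $\varepsilon=36/n\le0.005\,\delta$. Conditioned on being disjoint, they have the same distribution as two given blocks. So two given blocks both have $D>0$ with probability at most $\gamma^2/(1-\varepsilon)$. By the Cauchy–Schwarz inequality,
$$\mu^2\le\Pr(X>0)\,\mathbb EX^2\le(1-\delta)\left(\mu+\frac{\mu^2}{1-\varepsilon}\right).$$
Rearranging gives $\mu^2(\delta-\varepsilon)\le\mu$, and so $\mu\le1/(\delta-\varepsilon)$. As $r\ge0.999\,n/6$, it follows that $2\gamma\le13/(\delta n)$.

By averaging, we can fix $v_3,v_4,v_5,v_6$ so that $D(i,j,v_3,v_4,v_5,v_6)\ne0$ for at most $13n/\delta$ arcs $(i,j)$ between the other vertices. For those other vertices put
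$$p_i=w(i,v_4)+w(v_3,v_6)-w(v_3,v_4)-w(v_5,v_6),\qquad q_j=w(v_5,j),$$
and let $p$ and $q$ be zero on the four fixed vertices. Then $w'(i,j)=w(i,j)-p_i-q_j$ equals $D(i,j,v_3,v_4,v_5,v_6)$ whenever neither $i$ nor $j$ is fixed. Hence $w'$ is nonzero on at most $13n/\delta+8n$ arcs. By (2) this is at most $4t^2$, as claimed.

Next we adjust the weights at the vertices that meet many nonzero arcs. Let $S$ be the set of vertices incident with more than $8t$ arcs on which $w'\ne0$, counting both entering and leaving arcs. Let $U=V\setminus S$. Claim A gives $|S|\le t$, and so $|U|\ge34t$.

For $v\in S$, let $p'_v$ be the $4t$-th smallest $w'$-weight of an arc from $v$ to $U$, and let $q'_v$ be the $4t$-th smallest $w'$-weight of an arc from $U$ to $v$. Here weights are listed with multiplicity. For $v\in U$ let $p'_v=q'_v=0$. Define
$$a(i,j)=w'(i,j)-p'_i-q'_j.$$
We shall show that $a$ is the required function. For the rest of the ATSP case, all weights refer to $a$. By construction:

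(P1) At most $4t^2$ arcs inside $U$ are nonzero, and each vertex of $U$ is incident with at most $8t$ of them.

(P2) For each $v\in S$, at least $4t$ arcs from $v$ to $U$ are nonpositive and fewer than $4t$ are negative. The same holds for the arcs from $U$ to $v$.

**Claim B:** Every set $M$ of at most $t$ pairwise vertex-disjoint arcs lies in a tour whose other arcs are all nonpositive.

**Proof of Claim B:** We add arcs to $M$ one at a time. For each $v\in S$ with no leaving arc in $M$, add a nonpositive arc from $v$ to a vertex of $U$ that no arc chosen so far meets. Likewise, for each $v\in S$ with no entering arc in $M$, add a nonpositive arc to $v$ from such a vertex. There are at most $2t$ steps, and $M$ meets at most $2t$ vertices. So before each step fewer than $4t$ vertices of $U$ are met, and (P2) provides a suitable arc.

Each added arc has a new end-vertex, so no cycle is formed. Counting isolated vertices as paths, we have partitioned $V$ into $k\ge n-3t\ge32t$ directed paths. Every vertex of $S$ is an interior vertex of its path, so all paths begin and end in $U$.

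Form a digraph whose vertices are these paths. It has an arc from $P$ to $Q\ne P$ if the arc from the last vertex of $P$ to the first vertex of $Q$ has weight zero. By (P1), all its in-degrees and out-degrees are at least $k-1-8t\ge k/2$. Ghouila-Houri's theorem gives a Hamilton cycle in this digraph. Joining the paths in that cyclic order gives the tour required by Claim B.

Let $N$ be the set of negative arcs, and suppose that $N\ne\emptyset$, so that $a(N)<0$. Counting arcs inside $U$, between $S$ and $U$, and inside $S$, we find
$$|N|\le4t^2+8t^2+t^2=13t^2.$$
By (P1) and (P2), every vertex is incident with at most $8t$ arcs of $N$ whose other end is in $U$. It is incident with at most $2t$ arcs whose other end is in $S$. Hence each arc of $N$ shares a vertex with fewer than $20t$ other arcs of $N$.

Colouring the arcs one by one, we can therefore partition $N$ into at most $20t$ sets of pairwise vertex-disjoint arcs. Splitting these sets into parts of size at most $t$ gives at most $20t+|N|/t\le33t$ parts. One part $M$ has $a(M)\le a(N)/(33t)$. By Claim B, the minimum weight $a^*$ of a tour satisfies
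$$a^*\le\frac{a(N)}{33t}.\tag{3}$$

On the other hand, each arc lies in a fraction $1/(n-1)$ of all tours, and hence in a fraction at most $1/(\delta(n-1))$ of the optimal tours. Averaging the inequality $a(T)\ge a(T\cap N)$ over the optimal tours $T$ gives
$$a^*\ge\frac{a(N)}{\delta(n-1)}.\tag{4}$$
Since $a(N)<0$, (3) and (4) imply $\delta(n-1)\le33t$, contrary to (2). Thus $a$ is nonnegative. Claim B with $M=\emptyset$ now gives $a^*=0$.

For STSP, give both orientations of each edge the weight of that edge. The resulting ATSP instance has the same optimum and the same fraction of optimal tours. So there are numbers $x_i,y_j$ such that $w(i,j)\ge x_i+y_j$ for all $i\ne j$ and $\sum_i(x_i+y_i)$ is the optimum. Put $u_i=(x_i+y_i)/2$. Averaging the inequalities for $(i,j)$ and $(j,i)$ shows that $w(i,j)-u_i-u_j\ge0$. As $2\sum_iu_i$ is the optimum, this symmetric function gives the optimal tours weight zero. □

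**Theorem 2.4** *Let $n\ge4\cdot10^6$. An instance on $n$ vertices with real weights and a unique worst tour has at most $h(n)$ optimal tours. Equality holds if and only if its weight function is equivalent to one that is positive on a skeleton and zero elsewhere.*

**Proof:** Let $T'$ be the unique worst tour and suppose that at least $h(n)$ tours are optimal. By Lemma 2.1, the fraction of optimal tours is at least
$$\mathrm e^{-2}-\frac{90}{n-1}>0.13>20n^{-1/3}.$$
Let $a$ be the function given by Theorem 2.3, and let $F=\{e\in T':a(e)>0\}$. Every tour $T\supseteq F$ has $a(T)\ge a(T')$, so $T'$ is the only tour containing $F$.

By Lemma 2.1(a), any $n-3$ edges of $T'$ lie in at least two tours. Hence $|F|\ge n-2$. If $|F|=n-2$, then $F$ is a skeleton. Otherwise $F$ contains a path with $n-2$ edges. In either case $F$ contains a skeleton $P$.

Optimal tours have $a$-weight zero, so they avoid $P$. By Lemma 2.1(c), there are exactly $h(n)$ optimal tours, and every tour avoiding $P$ is one of them.

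To see that $a$ vanishes outside $P$, take an edge $(u,v)\notin P$. Delete $P$ from the complete digraph (in both orientations for STSP). Then merge $u$ and $v$ into a single vertex that keeps the arcs entering $u$ from the other vertices and the arcs leaving $v$ to them. The resulting digraph has $n-1$ vertices, and its in-degrees and out-degrees are at least $n-4\ge(n-1)/2$. By Ghouila-Houri's theorem, $(u,v)$ lies in a tour avoiding $P$. That tour is optimal, so $a(u,v)=0$.

Conversely, suppose that a weight function is positive on a skeleton and zero elsewhere. Then the tour containing the skeleton is the unique worst tour, and the $h(n)$ tours avoiding it are the optimal ones. □

Our last result relaxes the requirement that the greedy tour be the unique worst tour.

**Theorem 2.5** *Let $n\ge4\cdot10^6$, let $z$ be an integer with $2\le z\le n-2$, and let $(z-1)!\le d<z!$. Consider the instances on $n$ vertices in which some run of the greedy algorithm returns a tour $T'$ such that at most $d$ tours have weight at least $w(T')$. The largest fraction of optimal tours in such an instance differs from*
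$$\exp\left(-\theta\,\frac{n-z}{n-1}\right)$$
*by less than $90/(n-1)$. In particular, if $d=(n!)^\beta$ with $0\le\beta<1$ fixed, this largest fraction tends to $\mathrm e^{-\theta(1-\beta)}$ as $n\to\infty$.*

**Proof:** For the lower bound, use the weights defined by (1). The greedy tour is a worst tour, and the worst tours are those containing the path $F_z$. By Lemma 2.1(a) there are $(z-1)!\le d$ of them. The optimal tours are those avoiding the $n-z$ edges of $F_z$, so Lemma 2.1(b) applies.

For the upper bound, we may assume that the fraction of optimal tours is at least $\mathrm e^{-2}$, since otherwise there is nothing to prove. Let $a$ be given by Theorem 2.3 and let $F=\{e\in T':a(e)>0\}$. Suppose that $|F|\le n-z-1$, and extend $F$ to a set of $n-z-1$ edges of $T'$. By Lemma 2.1(a), at least $z!>d$ tours contain this set. All of them are at least as heavy as $T'$, a contradiction. So $F$ contains $n-z$ edges of $T'$. Every optimal tour avoids these edges, and Lemma 2.1(b) gives the bound.

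If $d=(n!)^\beta$, then $z/n\to\beta$ by Stirling's formula, which gives the last assertion. □

## References

[1] J. Bang-Jensen, G. Gutin and A. Yeo, When the greedy algorithm fails. *Discrete Optimization* **1** (2004), 121–127.

[2] X. Berenguer, A characterization of linear admissible transformations for the $m$-travelling salesmen problem. *European J. Oper. Res.* **3** (1979), 232–238.

[3] A. Ghouila-Houri, Une condition suffisante d'existence d'un circuit hamiltonien. *C. R. Acad. Sci. Paris* **251** (1960), 495–497.

[4] P.C. Gilmore, E.L. Lawler and D.B. Shmoys, Well-solved special cases. In *The Traveling Salesman Problem* (E.L. Lawler et al., eds.), Wiley, Chichester, 1985, 87–143.

[5] G. Gutin, B. Goldengorin and J. Huang, Worst case analysis of Max-Regret, Greedy and other heuristics for Multidimensional Assignment and Traveling Salesman Problems. *J. Heuristics* **14** (2008), 169–181.

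[6] G. Gutin and A. Yeo, Anti-matroids. *Oper. Res. Lett.* **30** (2002), 97–99.

[7] G. Gutin and A. Yeo, The greedy algorithm for the Symmetric TSP. *Algorithmic Operations Research* **2** (2007), 33–36.

[8] G. Gutin, A. Yeo and A. Zverovich, Traveling salesman should not be greedy: domination analysis of greedy-type heuristics for the TSP. *Discrete Applied Mathematics* **117** (2002), 81–86.

[9] I. Kaplansky, The asymptotic distribution of runs of consecutive elements. *Ann. Math. Statist.* **16** (1945), 200–203.

[10] J. Wolfowitz, Note on runs of consecutive elements. *Ann. Math. Statist.* **15** (1944), 97–98.
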